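# Neural Collapse Meets the Limits of NoisyGD: A Sharp Threshold That No Architecture Can Move

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhu, Su and Wang (2024) studied private fine-tuning when features in $\mathbb R^p$ lie within $\ell_\infty$ distance $\beta$ of a Neural Collapse frame. Their bounds for noisy gradient descent (NoisyGD) on a linear head are dimension-independent when $p\beta^2<1$. We ask what causes the dimension dependence beyond this point: the linear head, privacy, or NoisyGD itself.

For $K\ge3$ well-separated classes, we determine up to constants the sample complexity of NoisyGD with the best possible architecture, loss and number of steps. It has a sharp threshold at $p\beta^2=K/(2(K-1))$, where its worst case jumps from $\Theta(1)$ to $\Theta(\sqrt p)$. If the shift has independent coordinates, the jump disappears and the worst case is $\Theta(p^{1/3})$. Every learner satisfying concentrated differential privacy loses dimension independence at the same threshold, but an efficient one needs only $O(\log p)$ samples. The polynomial cost arises because a sum of per-example gradients lets the classes communicate only through private messages.

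## 1 Introduction

Private fine-tuning of a public model works far better than worst-case theory predicts (De et al., 2022). Wang et al. (2024) explain this through Neural Collapse (NC), the tendency of the last-layer features of each class to gather at one vertex of an equiangular tight frame (Papyan et al., 2020). They let each feature deviate from its vertex by a shift of $\ell_\infty$ norm at most $\beta$. For two classes, they prove that NoisyGD on a linear head is dimension-independent when $p\beta^2<1$. For stochastic shifts, their bound grows like $p\beta^2$ beyond that point.

These are upper bounds for one model, so they do not locate the source of the dimension dependence. A deeper head or a longer training run might remove it. It might also be an unavoidable price of privacy. This leads to two questions.

1. *How many samples does NoisyGD need under approximate NC, if the model and the training procedure are chosen in the best possible way?*
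2. *Can another private learner do substantially better?*

### 1.1 Contributions of this paper

The $\ell_\infty$ norm is not rotation invariant, so the orientation of the frame matters. We measure it by a lower bound $\Delta$ on the $\ell_\infty$ distance between vertices, and we assume $\beta\le\Delta/16$. Without privacy the problem is then trivial: one example per class and the $\ell_\infty$ nearest-neighbor rule give zero error.

- **A sharp threshold.** Let $\tau=K/(2(K-1))$. Below $p\beta^2=\tau$, NoisyGD is dimension-independent. Above it, the best NoisyGD algorithm needs order $1+\beta/\Delta^2$ samples, which can be as large as $\sqrt p$.
- **An exact rate for independent shifts.** The rate is $1+\min\{p\beta^2,\beta/\Delta^2\}$. This identifies when one step on a linear head is optimal among all architectures.
- **Offsets.** With two classes and an unknown common offset, the rate is $1+\beta\sqrt p$.
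- **A remedy.** Private selection among random nonlinear classifiers needs only logarithmically many samples. No private learner can move the threshold.

| Shift | NoisyGD, best architecture | Best private learner |
|---|---|---|
| Arbitrary or symmetric, $p\beta^2\le(1-\varepsilon)\tau$ | $\Theta(1)$ | $\Theta(1)$ |
| Arbitrary or symmetric, $p\beta^2\ge(1+\varepsilon)\tau$ | $\Theta(1+\beta/\Delta^2)$ | $\Omega(\sqrt\ell)$ and $O(\ell)$ |
| Independent coordinates | $\Theta(1+\min\{p\beta^2,\beta/\Delta^2\})$ | $O(\ell)$ |
| Two classes with an offset | $\Theta(1+\beta\sqrt p)$ | $O(\log(2+p\beta^2))$ |

*Table 1: Sample complexity in units of $1/\sqrt\rho$, where $\rho$ is the privacy budget and $\ell=\log(2+\beta/\Delta^2)$.*

## 2 Preliminaries and Problem Setup

**Symbols and notations.** We fix $K\ge3$ classes (except in Section 3.2), a target error $\gamma\in(0,1/(8K)]$ and $\varepsilon\in(0,1)$. The constants in $\lesssim,\gtrsim,\asymp$ depend only on $K,\gamma,\varepsilon$. We assume $0<\rho\le1$, $p\ge K$ and $0<16\beta\le\Delta\le1$. The unmarked norm is Euclidean.

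**Differentially private learning.** An algorithm is $\rho$-zCDP if adding or removing one example changes its output law by at most $\alpha\rho$ in Rényi divergence of order $\alpha$, for every $\alpha>1$. We use two facts from Bun and Steinke (2016). For $j$ additions or removals the bound becomes $j^2\alpha\rho$. Pure $\sqrt{2\rho}$-DP implies $\rho$-zCDP.

**Neural Collapse.** An equiangular tight frame (ETF) consists of unit vectors $M_1,\dots,M_K\in\mathbb R^p$ with pairwise inner products $-1/(K-1)$. Thus $\|M_k-M_l\|^2=4\tau$ for $k\ne l$.

**Definition 1 (Approximate NC).** The family $\mathfrak D_{\rm all}$ consists of the laws of $(x,y)$ with $y$ uniform on $[K]$ and
$$x=M_y+v,\qquad \|v\|_\infty\le\beta,$$
for some ETF with $\min_{k\ne l}\|M_k-M_l\|_\infty\ge\Delta$. In $\mathfrak D_{\rm sym}\subset\mathfrak D_{\rm all}$, the shift $v$ is symmetric and independent of $y$. In $\mathfrak D_{\rm ind}\subset\mathfrak D_{\rm sym}$, it also has independent coordinates.

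These correspond to the three shift models of Wang et al. The learner knows $\beta$ and $\Delta$, but not the frame.

**Noisy gradient descent.** To cover all models at once, we allow any bounded vector in place of the clipped gradient.

**Definition 2 (NoisyGD with an arbitrary model).** The algorithm runs for any finite number of steps. At step $t$ it chooses a map $g_t$ from $\mathbb R^p\times[K]$ to the Euclidean unit ball of any dimension, using earlier releases and data-independent randomness. It includes each example in a batch $B_t$ independently with probability $q_t$, and releases
$$\sum_{i\in B_t}g_t(x_i,y_i)+\mathcal N(0,\sigma_t^2I).$$
The classifier is any function of the releases and that randomness. The values $q_t$ and $\sigma_t^2\ge1/2$ are fixed in advance and satisfy $\sum_tq_t^2/(2\sigma_t^2)\le\rho$.

With full batches, the last condition is the usual $\rho$-zCDP accounting. With subsampling, it is the usual moments-accountant scaling. Our upper bounds use full batches. The definition covers every network applied to $x$, every per-example loss and clipping rule, momentum, and Gaussian releases of means and covariances.

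**Sample complexity.** Let $n_{\rm GD}(\mathfrak D)$ be the least number of i.i.d. examples with which some algorithm as in Definition 2 has expected misclassification error at most $\gamma$ on every law in $\mathfrak D$. Define $n_{\rm DP}(\mathfrak D)$ in the same way for all $\rho$-zCDP algorithms.

**Lower bounds for restricted private algorithms.** Cheu and Ullman (2021) prove that selection among $d$ items needs $\Omega(\sqrt d)$ samples in the pan-private and robust shuffle models. Closest to our setting, Asi et al. (2026) prove a lower bound for selection from Gaussian noisy aggregates. Their proof distributes the noise as in Dwork et al. (2006), and Lemma 4 below uses the same device. Our lower bounds hold even when the holder of a whole class may run the exponential mechanism on it, so they do not come from the hardness of selection within one dataset.

McGregor et al. (2010) connected two-party privacy with communication complexity. Our hard instance adapts the gap-$\ell_\infty$ problem (Saks and Sun, 2002; Bar-Yossef et al., 2004). Menart and Nikolov (2025) bound the number of gradient evaluations of private optimizers, whereas we allow unlimited evaluations. To our knowledge, the threshold and the matching rates below are new.

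## 3 Bounds on the sample complexity of NoisyGD

The lower bounds in this section are proved in Appendix A and the upper bounds in Appendix B.

### 3.1 Bounds under approximate Neural Collapse

#### 3.1.1 Arbitrary and symmetric shift vectors

**Theorem 1 (Sharp threshold).** Let $\mathfrak D$ be $\mathfrak D_{\rm all}$ or $\mathfrak D_{\rm sym}$.

- If $p\beta^2\le(1-\varepsilon)\tau$, then $n_{\rm GD}(\mathfrak D)\asymp n_{\rm DP}(\mathfrak D)\asymp1/\sqrt\rho$.
- If $p\beta^2\ge(1+\varepsilon)\tau$, then
$$n_{\rm GD}(\mathfrak D)\asymp\frac{1+\beta/\Delta^2}{\sqrt\rho}.$$

The upper bound in the second case holds for every $\beta$.

**Remark.** Take $\Delta=16\beta$ and $p$ large. An arbitrarily small fixed percentage increase in $\beta$ across the threshold changes the sample complexity from $\Theta(1/\sqrt\rho)$ to $\Theta(\sqrt{p/\rho})$. Since $\tau\le3/4$, the value $\beta=p^{-1/2}$ is already on the hard side. The stochastic-shift bound of Wang et al. therefore does not extend to three classes under symmetry alone. Their proofs treat two classes and take the shift orthogonal to the class mean, so there is no contradiction.

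#### 3.1.2 Shift vectors with independent coordinates

**Theorem 2.**
$$n_{\rm GD}(\mathfrak D_{\rm ind})\asymp\frac{1+\min\{p\beta^2,\ \beta/\Delta^2\}}{\sqrt\rho}.$$

**Remark.** One step on a linear head attains the first term of the minimum, as in Wang et al. It is thus optimal among all architectures when $p\beta\Delta^2\lesssim1$. The worst case is $\Theta(p^{1/3}/\sqrt\rho)$, reached at $\beta\asymp\Delta\asymp p^{-1/3}$.

### 3.2 Robustness of NoisyGD under offsets

Wang et al. propose centering the features to cancel a common offset, and analyze this when the features are otherwise perfect. Let $K=2$ and $\beta\le1/8$. Let $\mathfrak D_{\rm off}$ consist of the laws with uniform $y$ and
$$x=u+M_y+v,\qquad M_1=-M_2\in\{\pm e_1,\dots,\pm e_p\},\qquad \|u\|_\infty\le1,\qquad\|v\|_\infty\le\beta,$$
where the offset $u$ is fixed and unknown.

**Theorem 3.** $n_{\rm GD}(\mathfrak D_{\rm off})\asymp(1+\beta\sqrt p)/\sqrt\rho$. The lower bound holds even for symmetric shifts with independent coordinates.

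**Remark.** Centering by a noisy mean is an instance of Definition 2. It cannot restore dimension independence once $\beta\gg p^{-1/2}$.

### 3.3 Why the architecture does not matter

In a *class-wise protocol*, party $k$ holds the examples with label $k$. The parties broadcast finitely many messages, each depending on the sender's data, its private coins and the earlier transcript. Public coins are part of the transcript, and the classifier is a function of the transcript. Messages take values in standard Borel spaces and have densities with respect to fixed $\sigma$-finite measures.

Call a random output *$\kappa$-stable* if replacing one feature vector, while keeping its label, changes the output law by at most $\kappa$ in $\chi^2$ divergence. A $\rho$-zCDP output is $\kappa$-stable with $\kappa=e^{8\rho}-1\lesssim\rho$.

**Lemma 4.** Every algorithm in Definition 2 can be simulated by a class-wise protocol whose transcript is $\kappa$-stable with $\kappa\lesssim\rho$.

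We prove the lower bounds for all such protocols. They therefore also apply to federated learning with one class per site and a zCDP transcript, and to zCDP synthetic data generated class by class.

In the hard instance, two classes differ by $\Delta$ in one coordinate. That coordinate is hidden among about $1/\Delta^2$ others on which the two classes share an unknown value, so finding it requires comparing the classes. The ETF condition also forces a large Euclidean distance between the two classes. We spread this distance over the remaining coordinates, where a shift can erase it once $p\beta^2>\tau$.

## 4 Solutions for the dimension dependence

A central learner can compare the classes before releasing anything. Ours does the following for each pair of classes.

1. Soft-threshold every coordinate of the features at level $\Delta/4$.
2. Draw $O(1+\beta^2/\Delta^4)$ classifiers, each the sign of a sparse random cosine feature.
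3. Choose one by the exponential mechanism, scored by training error.

**Theorem 5.** For every $\beta$,
$$n_{\rm DP}(\mathfrak D_{\rm all})\lesssim\frac{\log(2+\beta/\Delta^2)}{\sqrt\rho},\qquad n_{\rm DP}(\mathfrak D_{\rm off})\lesssim\frac{\log(2+p\beta^2)}{\sqrt\rho}.$$
If $p\beta^2\ge(1+\varepsilon)\tau$, then
$$n_{\rm DP}(\mathfrak D_{\rm sym})\gtrsim\sqrt{\frac{\log(2+\beta/\Delta^2)}{\rho}}.$$

**Remark.** If $p\beta^2\ge1/4$, then $\beta/\Delta^2\le1/(256\beta)\le\sqrt p$. Otherwise the first case of Theorem 1 applies with $\varepsilon=1/2$. So $O(\log p/\sqrt\rho)$ samples always suffice, with polynomially many candidates. The lower bound shows that $p\beta^2=\tau$ is the threshold for dimension independence among all zCDP learners. The proof is in Appendix C.

## 5 Discussion and future work

Privacy fixes the location of the threshold, and NoisyGD makes the cost of crossing it polynomial rather than logarithmic. Gaussian noise is not the cause, since Gaussian answers to non-additive queries can nearly match the exponential mechanism (Leeman and Manurangsi, 2025). The cause is the sum over examples.

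Our results are worst-case statements about the features, and we ran no experiments. We did not optimize the dependence on $K,\gamma,\varepsilon$, and Theorem 5 leaves a gap between a logarithm and its square root. The lower bounds for NoisyGD do not cover losses that couple different classes, other batch samplers, last-iterate privacy accounting, or public data that reveal the frame. Whether cross-class losses can close the gap in practice is an interesting question.

## References

- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Asi, Feldman, Nelson, Nguyen, Talwar, Zhou (2026). Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
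- Barnes, Chen, Özgür (2020). Fisher information under local differential privacy. *IEEE JSAIT*.
- Beimel, Nissim, Stemmer (2013). Characterizing the sample complexity of private learners. *ITCS*.
- Bun, Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Cai, Wang, Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.
- Cheu, Ullman (2021). The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*.
- De, Berrada, Hayes, Smith, Balle (2022). Unlocking high-accuracy differentially private image classification through scale. Preprint.
- Dwork, Kenthapadi, McSherry, Mironov, Naor (2006). Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*.
- Émery, Yukich (1987). A simple proof of the logarithmic Sobolev inequality on the circle. *Séminaire de Probabilités*.
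- Even-Dar, Mannor, Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Leeman, Manurangsi (2025). Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871.
- McGregor, Mironov, Pitassi, Reingold, Talwar, Vadhan (2010). The limits of two-party differential privacy. *FOCS*.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Menart, Nikolov (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
- Nguyen, Ullman, Zakynthinou (2020). Efficient private algorithms for learning large-margin halfspaces. *ALT*.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
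- Saks, Sun (2002). Space lower bounds for distance approximation in the data stream model. *STOC*.
- Wang, Zhu, Su, Wang (2024). Neural collapse meets differential privacy: curious behaviors of NoisyGD with near-perfect representation learning. arXiv:2405.08920.

# Appendix

## A Proofs of the lower bounds in Section 3

### A.1 Proof of Lemma 4 and a baseline bound

Party $k$ privately samples its own part of $B_t$ and broadcasts
$$\sum_{i\in B_t:\,y_i=k}g_t(x_i,y_i)+\mathcal N(0,\sigma_t^2I/K).$$
The $K$ messages add up to the release in Definition 2.

Replace one feature vector and condition on the past. Only one message changes its law. Let $g,g'$ be the two contributions of the replaced example. Put $\lambda=K/\sigma_t^2\le2K$, and let $N_g$ be the density of $\mathcal N(g,I/\lambda)$. By joint convexity of $\chi^2$, we may fix which other examples are sampled. The divergence is then
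$$q_t^2\int\frac{(N_g-N_{g'})^2}{(1-q_t)N_0+q_tN_{g'}}\le q_t^2\max\{4\sinh\lambda,\ e^{4\lambda}-1\}\lesssim\frac{q_t^2}{\sigma_t^2}.$$
The first inequality uses convexity of $1/x$ and $\int N_gN_{g'}/N_0=e^{\lambda\langle g,g'\rangle}$. Bounds on $1+\chi^2$ multiply under adaptive composition, so $\kappa\le e^{O(\rho)}-1\lesssim\rho$. ∎

**Baseline bound.** Every $\kappa$-stable learner, class-wise or not, needs
$$n\sqrt\kappa\ge3/2\tag{1}$$
on each of our families. To see this, take $v=0$ and $M_k=\sqrt{K/(K-1)}\,(e_k-K^{-1}\sum_{l\le K}e_l)$. For $\mathfrak D_{\rm off}$, take $u=0$ and $M_1=e_1$ instead. Compare this law with the one in which $M_1$ and $M_2$ are exchanged.

The output $f$ satisfies $f(M_1)=1$ with probability at least $7/8$ under the first law and at most $1/8$ under the second. The samples can be coupled to have the same labels. Each of the at most $n$ replacements costs at most $\sqrt\kappa/2$ in total variation, which gives (1).

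### A.2 Two information inequalities

Let $\nu$ be the density $\beta^{-1}\cos^2(\pi t/(2\beta))$ on $[-\beta,\beta]$. It is symmetric and $C^1$ on $\mathbb R$, with Fisher information $\pi^2/\beta^2$. The first lemma is a version of the score arguments of Barnes et al. (2020) and Cai et al. (2023).

**Lemma A.1.** Let $Z_i=(\mu_i(z)+V_i,\ W_i)$ be independent random vectors indexed by a parameter $z$. Assume that:

- each $\mu_i$ is smooth, with Jacobian of operator norm at most $L$;
- $V_i$ has i.i.d. coordinates with density $\nu$;
- $W_i$ is independent of $V_i$, with a law that does not depend on $z$.

Let $Y$ be a finite-valued random output whose law changes by at most $\kappa_i$ in $\chi^2$ when $Z_i$ is replaced. Then the Fisher information matrix $\mathcal I(z)$ of $Y$ satisfies
$$\sqrt{\operatorname{tr}\mathcal I(z)}\le\frac{\pi L}{\beta}\sum_i\sqrt{\kappa_i}.$$
Moreover, $\|\nabla_z\mathbb E\varphi(Z_i)\|\le\pi L/\beta$ for every measurable $\varphi$ with values in $[0,1]$.

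*Proof.* The score $S_i$ of $Z_i$ has mean zero and covariance at most $(\pi L/\beta)^2I$. By Cauchy–Schwarz in each direction,
$$\|\mathbb E[S_i\varphi(Z_i)]\|\le(\pi L/\beta)\sqrt{\operatorname{Var}\varphi(Z_i)}$$
for every square-integrable $\varphi$. This proves the last claim.

Apply the same inequality to $\varphi=\Pr[Y=o\mid Z_i]/\Pr[Y=o]$, square it, and average over the outcome $o$. We obtain
$$\mathbb E\,\|\mathbb E[S_i\mid Y]\|^2\le(\pi L/\beta)^2\,\mathbb E\,\chi^2(P_{Y\mid Z_i}\,\|\,P_Y)\le(\pi L/\beta)^2\kappa_i,$$
where the last step is joint convexity. The score of $Y$ is $\sum_i\mathbb E[S_i\mid Y]$, so Minkowski's inequality finishes the proof. ∎

We use this lemma only to bound Hellinger distances and mutual information. Both are increasing limits of their values on a generating sequence of finite partitions, and quantizing preserves stability. The resulting bounds therefore hold for general transcripts.

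Write $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|_{L^2}$, which is at least the total variation distance. The second lemma combines the cut-and-paste and Pythagorean lemmas of Bar-Yossef et al. (2004).

**Lemma A.2.** Fix the labels in a class-wise protocol. Suppose that the data of party 1, of party 2, and of the remaining parties are independent, with laws indexed by $z_1,z_2,z_3$ respectively. Let $\Pi_{z_1z_2z_3}$ be the law of the transcript. Then
$$d_H(\Pi_{abu},\Pi_{uuu})\le\sqrt2\,\big[d_H(\Pi_{aaa},\Pi_{uuu})+d_H(\Pi_{bbb},\Pi_{uuu})\big].$$

*Proof.* Group the factors of the transcript density by sender, and integrate out each party's data and coins. The density takes the form $A_{z_1}B_{z_2}C_{z_3}$, with nonnegative factors. Hence $d_H(\Pi_{abu},\Pi_{uuu})=d_H(\Pi_{auu},\Pi_{ubu})$, since both pairs have affinity $\int\sqrt{A_aA_uB_bB_u}\,C_u$. By the AM–GM inequality,
$$d_H^2(\Pi_{auu},\Pi_{uuu})+d_H^2(\Pi_{aaa},\Pi_{uaa})=4-2\int\sqrt{A_aA_u}\,(B_uC_u+B_aC_a)\le2\,d_H^2(\Pi_{aaa},\Pi_{uuu}).$$
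Likewise $d_H^2(\Pi_{ubu},\Pi_{uuu})\le2\,d_H^2(\Pi_{bbb},\Pi_{uuu})$. Apply the triangle inequality through $\Pi_{uuu}$. ∎

### A.3 The hard frames

Suppose $\Delta\le1/4$, $1\le m\le1/(2\Delta^2)$ and $d:=p-m-K+1\ge1$. Split $\mathbb R^p$ into three blocks, $\mathbb R^{m+1}\times\mathbb R^d\times\mathbb R^{K-2}$. On the cube $Q=[-\Delta/2,\Delta/2]^m$ define
$$\mu(z)=\Big(z,\sqrt{1-\tau+\Delta^2/4-\|z\|^2}\Big),\qquad \mu_0(z)=-\frac2{K-2}\Big(z,\sqrt{1-\tau-\|z\|^2}\Big).$$
On $Q$ we have $\|z\|^2\le1/8$, while $1-\tau\ge1/4$. Both maps are therefore smooth, with Jacobian norm at most $2\sqrt2<3$.

Choose $J$ uniformly from $[m]$. Set $u_J=0$, and draw the other coordinates of $u$ independently and uniformly from $[-\Delta/2,\Delta/2]$. Put
$$a=u+\tfrac\Delta2e_J,\qquad b=u-\tfrac\Delta2e_J.$$
Index the third block by $3,\dots,K$, and let $R_k=\sqrt{K/(K-1)}\,\big(e_k-\frac1{K-2}\sum_{l\ge3}e_l\big)$. For $\theta\in\mathbb R^d$ with $\|\theta\|^2=\tau-\Delta^2/4$, define
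$$M_1=(\mu(a),\theta,0),\qquad M_2=(\mu(b),-\theta,0),\qquad M_k=(\mu_0(u),0,R_k)\quad(k\ge3).$$

**These vectors form an ETF.** Write $M_{1}=c+w$ and $M_2=c-w$. Since $u_J=0$, we have $c\perp w$, $\|c\|^2=1-\tau$ and $\|w\|^2=\tau$. Also $M_k=-2c/(K-2)+(0,0,R_k)$ and $\langle R_k,R_l\rangle=\frac K{K-1}(\delta_{kl}-\frac1{K-2})$. Substituting gives $\langle M_k,M_l\rangle=(K\delta_{kl}-1)/(K-1)$ for all $k,l\in[K]$.

**The vertices are $\Delta$-separated in $\ell_\infty$.** Coordinate $J$ separates $M_1$ from $M_2$. Coordinate $m+1$ separates both from each $M_k$ with $k\ge3$. The third block separates the remaining pairs.

The shift has i.i.d. coordinates with density $\nu$ in the first block and is zero in the third. Its second block is independent of the first and is specified below. For a classifier $f$ and a fixed law $\Lambda$ on $\mathbb R^d$, set
$$F_f(z)=\Pr\big[f(\mu(z)+V,\ W,\ 0)=1\big],\qquad V\sim\nu^{\otimes(m+1)},\quad W\sim\Lambda.$$

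**Proposition A.3.** Fix $\theta$ and $\Lambda$. If $f$ is trained on $n$ examples by a $\kappa$-stable class-wise protocol, then
$$\mathbb E[F_f(a)-F_f(b)]\le\frac{40\,\Delta\,(n\sqrt\kappa+2)}{\beta\sqrt m}.$$
The expectation is over $(u,J)$, the sample and the protocol.

*Proof.* Condition on the labels. For $z_1,z_2,z_3\in Q$, consider data whose first-block centers are $\mu(z_1)$ in class 1, $\mu(z_2)$ in class 2, and $\mu_0(z_3)$ in the other classes. Leave the other blocks unchanged. The true data correspond to $(a,b,u)$. Other triples need not give ETFs, but the protocol is stable on all inputs.

Extend the protocol by two messages. Party $k\in\{1,2\}$ draws a fresh probe $(\mu(z_k)+V,W,0)$. It broadcasts a bit $Y_k$ that equals 1 with probability $2/3$ if $f$ assigns label 1 to the probe, and with probability $1/3$ otherwise. The extended transcript is $\kappa$-stable in each training example and $1$-stable in each probe. Let $\Pi$ denote its law.

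Under $\Pi_{uuu}$, the difference $Y_1-Y_2$ has mean zero. Under $\Pi_{abu}$, it has mean $\frac13\mathbb E[F_f(a)-F_f(b)\mid u,J]$. Therefore
$$\mathbb E[F_f(a)-F_f(b)]\le6\,\mathbb E\,d_H(\Pi_{abu},\Pi_{uuu}).\tag2$$

Let $\mathcal I(z)$ be the Fisher information of any finite quantization of $\Pi_{zzz}$. By Lemma A.1, $\sqrt{\operatorname{tr}\mathcal I(z)}\le(3\pi/\beta)(n\sqrt\kappa+2)$ on $Q$. Integrating the derivative of the square-root density gives, for the quantized laws,
$$d_H(\Pi_{aaa},\Pi_{uuu})+d_H(\Pi_{bbb},\Pi_{uuu})\le\frac12\int_{-\Delta/2}^{\Delta/2}\sqrt{\mathcal I_{JJ}(u+te_J)}\,dt.$$
For $t$ uniform on $[-\Delta/2,\Delta/2]$, the pair $(J,u+te_J)$ is uniform on $[m]\times Q$. The right side thus has expectation at most
$$\frac\Delta2\sup_{z\in Q}\sqrt{\frac{\operatorname{tr}\mathcal I(z)}m}\le\frac{3\pi\Delta(n\sqrt\kappa+2)}{2\beta\sqrt m}.$$
Pass to the limit in the quantization, and combine Lemma A.2 with (2). The resulting constant is $9\sqrt2\,\pi<40$. ∎

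### A.4 Lower bound in Theorem 1

The first case follows from (1). In the second case, (1) lets us assume that $\beta/\Delta^2$ exceeds a large constant. Since $\beta\le\Delta/16$, this makes $\Delta$ as small as we need. Take $m=\lfloor\varepsilon/(2\Delta^2)\rfloor\ge\varepsilon/(4\Delta^2)$. Then
$$p-\frac\tau{\beta^2}\ge\frac{\varepsilon\tau}{\beta^2}\ge\frac{128\varepsilon}{\Delta^2}\ge m+K,$$
so $d\ge\tau/\beta^2$. Choose $\theta$ with equal coordinates, so that $\|\theta\|_\infty\le\beta$. Let the second block of the shift be $\xi\theta$ for a uniform sign $\xi$. The resulting law belongs to $\mathfrak D_{\rm sym}$.

In each of classes 1 and 2, the second block of $x$ is zero with probability $1/2$. With $\Lambda$ the point mass at zero, the error of $f$ is at least $(1-F_f(a)+F_f(b))/(2K)$. Expected error at most $1/(8K)$ therefore forces
$$\mathbb E[F_f(a)-F_f(b)]\ge3/4.\tag3$$
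Proposition A.3 gives $n\sqrt\kappa+2\gtrsim\beta/\Delta^2$, and Lemma 4 completes the proof. ∎

### A.5 Lower bound in Theorem 2

By (1), we may assume that $p\beta^2$ and $\beta/\Delta^2$ both exceed a large constant. Take $m=\lfloor1/(2\Delta^2)\rfloor$. Then $1/(4\Delta^2)\le m\le p/512$ and $d':=\lfloor d/2\rfloor\ge p/4$.

Let the second block of the shift have i.i.d. coordinates with density $\nu$. Draw $\psi$ uniformly from the torus $(\mathbb R/2\pi\mathbb Z)^{d'}$, and set
$$\theta(\psi)=\eta\,(\cos\psi_j,\sin\psi_j)_{j\le d'},\qquad\eta^2=\frac{\tau-\Delta^2/4}{d'}\le\frac3p,$$
padding with a zero if $d$ is odd. The resulting law belongs to $\mathfrak D_{\rm ind}$. Put $L_*=\pi\eta/\beta$, so that $L_*^2\le30/(p\beta^2)$.

The uniform measure on the torus satisfies $\operatorname{Ent}(g^2)\le2\int\|\nabla g\|^2$, by Émery and Yukich (1987) and tensorization. By Herbst's argument, every $L$-Lipschitz function on it is sub-Gaussian with variance proxy $L^2$ (Bakry et al., 2014).

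Condition on $(u,J)$ and the labels. Apply the logarithmic Sobolev inequality to the square root of the likelihood of each quantized outcome, and sum over outcomes, as in Aras et al. (2019). Lemma A.1, now with parameter $\psi$, gives
$$I(\psi;f)\le\tfrac12\sup_\psi\operatorname{tr}\mathcal I(\psi)\le\tfrac12L_*^2n^2\kappa.$$

With $V'\sim\nu^{\otimes d}$, define
$$G_f^\pm(z,\psi)=\Pr\big[f(\mu(z)+V,\ \pm\theta(\psi)+V',\ 0)=1\big].$$
Let $\Lambda$ be the law of $\theta(\psi')+V'$ for an independent uniform $\psi'$. For either sign, $F_f(z)$ is the average of $G_f^\pm(z,\cdot)$ over the torus.

By Lemma A.1, each $G_f^\pm(z,\cdot)$ is $L_*$-Lipschitz, and hence sub-Gaussian. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), gives for $z\in\{a,b\}$
$$\big|\mathbb E[G_f^\pm(z,\psi)-F_f(z)]\big|\le L_*\sqrt{2I(\psi;f)}\le\frac{30\,n\sqrt\kappa}{p\beta^2}.$$

The error of $f$ is at least $(1-G_f^+(a,\psi)+G_f^-(b,\psi))/K$. Remove the conditioning, and apply Proposition A.3 for each fixed $\psi$. We obtain
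$$\frac78\le\mathbb E[G_f^+(a,\psi)-G_f^-(b,\psi)]\le\frac{60\,n\sqrt\kappa}{p\beta^2}+\frac{80\,\Delta^2(n\sqrt\kappa+2)}\beta.$$
Hence $n\sqrt\kappa\gtrsim\min\{p\beta^2,\beta/\Delta^2\}$, and Lemma 4 completes the proof. ∎

### A.6 Lower bound in Theorem 3

The proof of Proposition A.3 uses only the law of $(u,J)$ and the Jacobian bound. It therefore applies with $\Delta=2$, $m=p$, $\mu(z)=z$, and no other blocks or classes. The class centers are then $u\pm e_J$, so the law lies in $\mathfrak D_{\rm off}$.

The error is $(1-F_f(a)+F_f(b))/2$. Hence $7/8\le80(n\sqrt\kappa+2)/(\beta\sqrt p)$. Combine this with (1) and Lemma 4. ∎

## B Proofs of the upper bounds in Section 3

### B.1 Selecting from random candidates

Put $\alpha=\gamma/(2K^2)$. For $h:\mathbb R^p\to\{k,l\}$, let $e_{kl}(h)=\Pr[y\in\{k,l\},\ h(x)\ne y]$. Say that a family $\mathfrak D$ has *$T$-candidates* if, for each pair $k<l$, one distribution over $h$ satisfies $\Pr_h[e_{kl}(h)\le\alpha]\ge1/T$ for every law in $\mathfrak D$. This is a form of the probabilistic representations of Beimel et al. (2013).

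**Lemma B.1.** If $\mathfrak D$ has $T$-candidates, then $n_{\rm GD}(\mathfrak D)\lesssim\sqrt{T/\rho}$ and $n_{\rm DP}(\mathfrak D)\lesssim\log(2T)/\sqrt\rho$.

*Proof.* Give each pair the budget $\rho'=\rho/K^2$. Draw $N$ candidates, where $N$ is a power of two between $T\log(1/\alpha)$ and $2T\log(1/\alpha)$. The best candidate has expected error at most $2\alpha$. By Hoeffding's lemma, the empirical errors $\hat e$ satisfy
$$\mathbb E\max_h|\hat e(h)-e_{kl}(h)|\le\sqrt{\log(2N)/(2n)}.$$

For NoisyGD we use median elimination (Even-Dar et al., 2006). In round $j=0,1,\dots$, there are $N_j=N2^{-j}$ survivors. Let the per-example vector be their vector of error indicators divided by $\sqrt{N_j}$. This is the gradient of a linear loss. Spend the budget $\rho'2^{-j/2}/4$, and keep the half with the smallest noisy errors. These budgets sum to less than $\rho'$. The noise $\zeta_h$ on each $\hat e(h)$ has standard deviation
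$$s_j=2^{-j/4}\sqrt{2N/\rho'}\,/\,n.$$

If the empirically best survivor $h_*$ is discarded, every retained $h$ satisfies $\hat e(h)\le\hat e(h_*)+|\zeta_{h_*}|+|\zeta_h|$. Averaging over the retained candidates shows that the minimum empirical error increases by at most $|\zeta_{h_*}|+(2/N_j)\sum_h|\zeta_h|$. This has expectation at most $3s_j$. The last survivor therefore has expected excess empirical error at most $3\sum_js_j\le27\sqrt{N/\rho'}/n$.

For a general private learner, use the $\sqrt{2\rho'}$-DP exponential mechanism instead (McSherry and Talwar, 2007). Its expected excess empirical error is at most $2(\log N+1)/(n\sqrt{2\rho'})$.

In both cases, the stated sample size gives expected pairwise error at most $4\alpha$. Predict the class that wins all its pairwise comparisons, or class 1 if there is none. The expected error is at most $4\alpha\binom K2\le\gamma$. ∎

### B.2 Candidates below the threshold

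Dimension independence in this regime also follows from private large-margin learning (Nguyen et al., 2020). We give a short proof within Definition 2.

Suppose $p\beta^2\le(1-\varepsilon)\tau$, and let $w=(M_k-M_l)/(2\sqrt\tau)$. Every feature has $\|x\|\le2$. In class $k$,
$$\langle w,x\rangle\ge\sqrt\tau\,(1-\sqrt{1-\varepsilon})\ge\varepsilon/3,$$
and in class $l$ we have $\langle w,x\rangle\le-\varepsilon/3$.

Draw a standard Gaussian vector $g$, and predict $k$ exactly when $\langle g,x\rangle>0$. Conditional on $\langle g,w\rangle\ge t$, Chebyshev's inequality for the orthogonal part of $g$ bounds the expected error by $36/(t\varepsilon)^2$. Choose the constant $t$ to make this $\alpha/2$. By Markov's inequality, we obtain $T$-candidates with $T=2/\Pr[\mathcal N(0,1)\ge t]\lesssim1$. Lemma B.1 proves the upper bound in the first case of Theorem 1. ∎

### B.3 Candidates for separated classes

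We use a sparse version of random Fourier features (Rahimi and Recht, 2007).

**Lemma B.2.** Let $s:\mathbb R\to\mathbb R$ be a fixed 1-Lipschitz function, applied coordinatewise. Suppose every law in $\mathfrak D$ has class centers $c_k$ such that:

- $\|x-c_y\|_\infty\le\beta\le\Delta/16$;
- $\|s(c_k)-s(c_l)\|_\infty\ge\Delta/2$ for $k\ne l$;
- $s(x)-s(c_y)$ has at most $S$ nonzero coordinates.

Then $\mathfrak D$ has $T$-candidates with $T\lesssim1+S\beta^2/\Delta^2$.

*Proof.* Put $\lambda=\min\{1,\alpha\Delta^2/(200S\beta^2)\}$. Independently for each $j$, let $\omega_j$ be uniform on $[-1/\Delta,1/\Delta]$ with probability $\lambda$, and zero otherwise. Let $\phi$ be uniform on $[0,1]$. Define the phase $\Phi(x)=\langle\omega,s(x)\rangle+\phi$, and predict $k$ if $\cos(2\pi\Phi(x))>0$ and $l$ otherwise.

Fix a coordinate $j_*$ in which $s(c_k)$ and $s(c_l)$ differ by at least $\Delta/2$. Let
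$$E(x,y)=\sum_{j\ne j_*}\omega_j\big(s(x_j)-s(c_{y,j})\big).$$
Its second moment over $\omega$ is at most $\lambda S\beta^2/(3\Delta^2)$. So $\Pr[|E|\ge1/16]\le\alpha/2$ jointly over $\omega$ and $(x,y)$. With probability at least $1/2$ over $(\omega_j)_{j\ne j_*}$, we therefore have $\Pr_{x,y}[|E|\ge1/16]\le\alpha$. Condition on such a choice.

With probability $\lambda$, the weight $\omega_{j_*}$ is drawn from the uniform law. Then $\Phi(c_l)-\Phi(c_k)$ is uniform on an interval of length at least 1. Modulo 1, it lies within $1/16$ of $1/2$ with probability at least $1/16$. Independently, $\Phi(c_k)$ lies within $1/16$ of $0$ modulo 1 with probability $1/8$.

Coordinate $j_*$ contributes at most $\beta/\Delta\le1/16$ to $|\Phi(x)-\Phi(c_y)|$. On the events above, whenever $|E|<1/16$, the phase is at distance less than $1/4$ from $0$ in class $k$, and less than $1/4$ from $1/2$ in class $l$. The prediction is then correct. We may thus take $T=256/\lambda$. ∎

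For $\mathfrak D_{\rm all}$, take $s(t)=\operatorname{sign}(t)(|t|-\Delta/4)_+$. This reduces each coordinate gap by at most $\Delta/2$. If $|M_{y,j}|\le\Delta/8$, then $s(x_j)=s(M_{y,j})=0$. Since $\|M_y\|=1$, at most $S=64/\Delta^2$ coordinates remain. Hence
$$T\lesssim1+\beta^2/\Delta^4.\tag4$$
For $\mathfrak D_{\rm off}$, take $s(t)=t$, $\Delta=2$ and $S=p$. Then
$$T\lesssim1+p\beta^2.\tag5$$
Lemma B.1 now gives the remaining upper bound in Theorem 1, the upper bound in Theorem 3, and the bound $(1+\beta/\Delta^2)/\sqrt\rho$ in Theorem 2. ∎

### B.4 The linear head for independent shifts

It remains to prove $n_{\rm GD}(\mathfrak D_{\rm ind})\lesssim(1+p\beta^2)/\sqrt\rho$. If $12K\beta^2>\gamma/2$, then $\beta/\Delta^2\le1/(256\beta)\lesssim1$, and Section B.3 suffices. Otherwise we use the one-step method of Wang et al.

Clip the features at norm $G=1+\beta\sqrt p$, which leaves the data unchanged. Release
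$$W_k=\sum_{i:\,y_i=k}x_i+\mathcal N\big(0,G^2I/(2\rho)\big),\qquad k\in[K],$$
and predict $\arg\max_k\langle W_k,x\rangle$.

Let $x=M_k+v$ be a test point and let $l\ne k$. The variable $\langle M_k-M_l,v\rangle$ is centered, with variance at most $3\beta^2$. Hence $\langle M_k-M_l,x\rangle\ge1/2$ except with probability $12\beta^2$. For such $x$, the conditional mean of $\langle W_k-W_l,x\rangle$ is at least $n/(2K)$.

Independence of the coordinates gives $\mathbb E\langle x_i,x\rangle^2\le1+2\beta^2+p\beta^4$. By Chebyshev's inequality conditional on $x$,
$$\Pr\big[\langle W_k-W_l,x\rangle\le0\big]\le12\beta^2+4K^2\Big(\frac{3+p\beta^4}n+\frac{G^4}{\rho n^2}\Big).$$
Summing over $l$ gives error at most $\gamma$ when $n$ is a large constant multiple of $(1+p\beta^2)/\sqrt\rho$. ∎

## C Proofs of Section 4

The upper bounds in Theorem 5 follow from Lemma B.1, (4) and (5).

For the lower bound, (1) lets us assume that $\beta/\Delta^2$ exceeds a large constant. Use the instance of Section A.4. Inequality (3) holds for every accurate learner. Put $X=|F_f(a)-F_f(b)|\in[0,1]$.

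For a fixed $f$, Lemma A.1 gives $\|\nabla F_f\|\le3\pi/\beta$. Integrate along the segment from $b$ to $a$, and use again that $(J,u+te_J)$ is uniform on $[m]\times Q$. This gives
$$\mathbb E_{u,J}X\le\frac{3\pi\Delta}{\beta\sqrt m}\le\delta:=\frac{20\Delta^2}{\beta\sqrt\varepsilon}<1.$$

Let $P_\varnothing$ be the output law of the learner on the empty dataset. By group privacy, its output law on any $n$ examples has KL divergence at most $\rho n^2$ from $P_\varnothing$. The joint law of $(u,J,f)$ thus has divergence at most $\rho n^2$ from the law in which $f\sim P_\varnothing$ is independent of $(u,J)$.

For $\lambda>0$ we have $e^{\lambda X}\le1+Xe^\lambda$. The Donsker–Varadhan inequality and (3) now give
$$\tfrac34\lambda\le\lambda\,\mathbb EX\le\rho n^2+\log(1+\delta e^\lambda).$$
Taking $\lambda=\log(1/\delta)$ yields $\rho n^2\ge\frac34\log(1/\delta)-\log2\gtrsim\log(2+\beta/\Delta^2)$. ∎
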